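# When Can Encryption Be Switched Off? Exact Privacy Conditions for Distributed Optimization with Secret Scalar Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AES-based algorithm of Liu, Xie and Chai hides $d$-dimensional gradients behind one secret scalar weight per link. In this paper, we ask how many of its initial iterations must stay secret for all later ones to be safely made public. Privacy is measured by the total variation distance between runs whose local linear terms differ but have the same sum. We prove that one iteration suffices for all admissible objectives if and only if the closed out-neighborhoods of the initial graph form a $d$-weakly partition connected hypergraph. For $m\ge3$ agents on strongly connected time-varying graphs and a generic step-size, finitely many iterations suffice if and only if $d\le m$. On large directed rings and large connected bidirectional graphs of bounded average degree, the required number is $\Theta(d)$, independently of the network size. In each negative case, the distance equals one for almost every change of the linear terms and every density of the weights and initial points.

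## I. Introduction

Distributed optimization allows $m$ agents to solve
$$\min_{x\in\mathbb R^d}\ \frac1m\sum_{i=1}^m f_i(x)\tag{1}$$
without pooling their data. Push-sum gradient tracking does so at a linear rate over time-varying directed graphs [2]. However, an attacker who observes gradient tracking from the start can recover local gradients [3], [4]. Reconstruction attacks are also known for gossip with public weights [5] and for local secure aggregation [6].

Two families of defenses keep the exact optimizer by randomizing the first iterations. The first uses additive masks. In [7], neighbors exchange random vectors once, and the linear terms of the objectives are statistically hidden whenever the legitimate agents form a connected graph. Subspace perturbation [8] also needs secure channels only at initialization. The second family uses secret weights, which are matrices in [9] and scalars in [1]. Reference [1] encrypts every message with AES and argues that one legitimate neighbor at the initial iteration protects an agent.

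If privacy is decided at the initial iteration, it is natural to ask whether encryption can stop after it. The existing analyses do not answer this. First, [1] counts equations and unknowns, which does not show that different objectives give similar distributions of observations. Second, the argument of [7] uses $d$ independent random numbers per link, whereas here a link carries a random multiple of one vector, shared by all links of the sender. Our contributions are as follows.

1) *An exact graph condition for one secret iteration:* One iteration suffices exactly when the initial graph has weak partition connectivity at least $d$. For $d=1$ this is ordinary connectivity. In general it requires $d(m-1)$ links.

2) *An exact dimension threshold:* Over strongly connected time-varying graphs, finitely many secret iterations suffice exactly when $d\le m$.

3) *The order of the number of secret iterations:* On large connected bidirectional graphs, and on strongly connected digraphs with a long cycle, $4d+3$ iterations suffice. This is optimal up to a constant factor for bounded average degree.

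To our knowledge, these are the first necessary and sufficient conditions for the statistical privacy of scalar-weight masking of vectors.

Section II formulates the problem. Section III treats the initial iteration, Section IV treats several iterations, and Section V concludes.

*Notations:* The graph $\mathcal G(k)$ has agent set $\mathcal V=\{1,\dots,m\}$, $m\ge2$, and link set $\mathcal E(k)$. We write $i\to l$ if $i$ sends to $l\ne i$. "Connected" ignores directions. Bold letters stack the agents' variables as rows. The $i$th unit vector is $e_i$, and $u\otimes v=uv^T$. We set $\mathcal D=\{\Delta\in\mathbb R^{m\times d}:\mathbf 1^T\Delta=0\}$.

## II. Problem Formulation and Preliminaries

### A. The Algorithm

In the algorithm of [1], agent $i$ draws a weight $a_{li}(k)$ for each link $i\to l$ and sends $a_{li}(k)(y_i,w_i,s_i)(k)$. The diagonal of $A(k)=[a_{li}(k)]$ is fixed by $\mathbf 1^TA(k)=\mathbf 1^T$. The updates are
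$$\begin{aligned}
\mathbf y(k+1)&=A(k)(\mathbf y(k)-\eta\mathbf s(k)),\\
\mathbf w(k+1)&=A(k)\mathbf w(k)\quad(k\ge1),\\
\mathbf s(k+1)&=A(k)\mathbf s(k)+\nabla\mathbf f(\mathbf x(k+1))-\nabla\mathbf f(\mathbf x(k)),
\end{aligned}\tag{2}$$
where $x_i=y_i/w_i$, $\mathbf s(0)=\nabla\mathbf f(\mathbf x(0))$, and $\mathbf w(1)$ is reset to $\mathbf 1$. The reset makes $\mathbf w(0)$ irrelevant, so we take $\mathbf w(0)=\mathbf 1$.

All random choices are independent. For $k\ge1$, the weights are uniform on $[c_0,(1-c_0)/d_i^{\rm out}(k)]$ with $0<c_0<1/m$, as in [1]. At $k=0$, reference [1] samples from the whole real line. We instead take the weights uniform on any fixed bounded interval, and $x_i(0)$ uniform on $[-R,R]^d$.

### B. Attack Model and Privacy

For $\Delta\in\mathcal D$, the objectives $f_i(x)+\Delta_i^Tx$ define the same problem (1). Run the algorithm on them and put $\mathbf z=\mathbf s-\nabla\mathbf f(\mathbf x)$, using the unshifted $f_i$. Then
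$$\mathbf z(0)=\Delta,\qquad \mathbf z(k+1)=\mathbf z(k)+(A(k)-I)\mathbf s(k)\in\mathcal D.\tag{3}$$
Thus the state $\sigma=(\mathbf y,\mathbf w,\mathbf z)$ depends on $\Delta$ only through its initial value.

**Definition 1** (Leakage). An attacker with delay $K$ knows the graphs, $\eta$, the unshifted $f_i$ and all distributions. It sees nothing of iterations $0,\dots,K-1$. It is then given all states at time $K$ and all later messages. The leakage $\ell_K(\Delta)$ is the total variation distance between its views under $\Delta$ and under $0$.

By (3), $\ell_K(\Delta)$ is the distance between the two laws of $\sigma(K)$.

**Definition 2** (Privacy). The algorithm is *$K$-private* if $\ell_K(\Delta)\to0$ as $R\to\infty$, for every $\Delta\in\mathcal D$. It is *$K$-exposed* if, for every joint density of the initial points and weights, $\ell_K(\Delta)=1$ for almost every $\Delta\in\mathcal D$.

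This is a total variation version of the affine privacy of [7]. One cannot hide more of the gradients than a shift in $\mathcal D$, since the attacker reads their sum and their increments from (2).

### C. Weak Partition Connectivity

For a partition $\mathcal P$ of $\mathcal V$, let $N_i^{\mathcal P}$ be the set of parts that contain $i$ or an out-neighbor of $i$ in $\mathcal G(0)$.

**Definition 3.** The weak partition connectivity $\kappa$ of $\mathcal G(0)$ is the largest integer such that
$$\sum_{i=1}^m\big(|N_i^{\mathcal P}|-1\big)\ge\kappa\,(|\mathcal P|-1)\quad\text{for every }\mathcal P.\tag{4}$$

This is the hypergraph notion used in [10], [13], applied to closed out-neighborhoods. We have $\kappa\ge1$ exactly when $\mathcal G(0)$ is connected. The partition into singletons gives $\kappa\le|\mathcal E(0)|/(m-1)$. Equality holds if some agents send to everyone and the others send nothing.

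## III. Privacy Analysis of the Initial Iteration

### A. Basic Assumptions and Supporting Lemmas

The following assumption is in force throughout.

**Assumption 1.** Each $f_i$ is $C^3$, and there is a symmetric matrix $0\prec H_i\prec\eta^{-1}I$ with the following property. On an open set of full measure, $x\mapsto\nabla f_i(Rx)/R$ converges to $x\mapsto H_ix$ locally in $C^2$ as $R\to\infty$.

For small $\eta$, this covers strongly convex quadratics, including the sensor fusion problem of [1], and $\ell_2$-regularized logistic regression.

The *limit system* is (2)–(3) with $\nabla f_i(x)=H_ix$ and $\Delta=0$. Let $F_K$ map its initial points and link weights to $\sigma(K)$. This rational map takes values in the affine space
$$\mathcal S_1=\{\mathbf w=\mathbf 1,\ \mathbf z\in\mathcal D\}\ \text{ if }K=1,\qquad \mathcal S=\{\mathbf 1^T\mathbf w=m,\ \mathbf z\in\mathcal D\}\ \text{ if }K\ge2 .$$
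We say that $F_K$ has *full rank* if its derivative is surjective at some point, and hence at almost every point. That point need not lie in the sampling range.

The next three lemmas are proved in the Appendix.

**Lemma 1.** If $F_K$ has full rank, the algorithm is $K$-private. For quadratic objectives, $\ell_K(\Delta)=O(R^{-\alpha})$ for some $\alpha>0$, uniformly over bounded sets of $\Delta$.

**Lemma 2.** Let the objectives be quadratic. Suppose that, for $\Delta=0$, all values of $(\mathbf y(K),\mathbf z(K))$ lie in a Borel null subset of $\mathbb R^{m\times d}\times\mathcal D$. Then the algorithm is $K$-exposed.

For $\mathbf s\in\mathbb R^{m\times d}$, define
$$T(\mathbf s)=\operatorname{span}\{(e_l-e_i)\otimes s_i:\ i\to l\text{ in }\mathcal G(0)\}\subseteq\mathcal D.$$

**Lemma 3.** There is an $\mathbf s$ with $T(\mathbf s)=\mathcal D$ if and only if $\kappa\ge d$.

Lemma 3 is not new. It is a form of Whiteley's parallel redrawing theorem [11], and a stronger version appears in list decoding [12], [13, Theorem 2.11]. We include a short direct proof.

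### B. Privacy Result

**Theorem 1.** The following statements hold.

(a) If $\kappa\ge d$, the algorithm is $1$-private for all objectives satisfying Assumption 1.

(b) If $\kappa<d$, the algorithm is $1$-exposed for $f_i(x)=\frac12\|x\|^2$.

*Proof.* (a) Write $A=A(0)$ and $s_i=H_ix_i(0)$. In the limit system,
$$\mathbf y(1)=A(\mathbf x(0)-\eta\mathbf s),\qquad\mathbf z(1)=(A-I)\mathbf s.$$
The $H_i$ are invertible, so Lemma 3 lets us choose $\mathbf x(0)$ with $T(\mathbf s)=\mathcal D$. We differentiate at this $\mathbf x(0)$ and $A=I$.

Since each $I-\eta H_i$ is invertible, varying $\mathbf x(0)$ gives every $\mathbf y$-direction, with zero $\mathbf z$-component. Varying $a_{li}$ gives the $\mathbf z$-component $(e_l-e_i)\otimes s_i$, and these span $\mathcal D$. Hence $F_1$ has full rank and Lemma 1 applies.

(b) For $\Delta=0$, we have $\mathbf y(1)=(1-\eta)A\mathbf x(0)$ and $\mathbf z(1)=(A-I)\mathbf x(0)$. Therefore the state satisfies
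$$\mathbf z\in T(\hat{\mathbf x}),\qquad \hat{\mathbf x}:=\mathbf y/(1-\eta)-\mathbf z,\tag{5}$$
because $\hat{\mathbf x}=\mathbf x(0)$. By Lemma 3, every $T(\hat{\mathbf x})$ is a proper subspace of $\mathcal D$. Fubini's theorem in the coordinates $(\hat{\mathbf x},\mathbf z)$ shows that the semialgebraic set (5) is null. Lemma 2 applies. ∎

**Remark 1** (Curious agents). An additional honest-but-curious agent $j$ that hears every agent at $k=1$ learns $\sigma(1)$, since $w_i(1)=1$ reveals the weights. It can therefore run the test (5). On a directed ring with $m\ge3$ we have $\kappa=1$, so the test succeeds for all $d\ge2$, although every agent has two legitimate neighbors.

Messages sent by curious agents at $k=0$ only add known terms to $\sigma(1)$ and do not affect Theorem 1. In contrast, a curious agent that hears $i$ at $k=0$ receives $a\,x_i(0)$ and $a(x_i(0)+\Delta_i)$ for the objectives in (b), and can test whether $\Delta_i=0$. Thus, in the presence of curious agents, one iteration suffices exactly when none of them hears a legitimate agent at $k=0$ and the legitimate graph has $\kappa\ge d$.

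**Remark 2** (Size of the signal). For general $\Delta$ in (b), direct substitution gives
$$\mathbf z(1)-(A-I)\hat{\mathbf x}=A(A-\eta I)\Delta/(1-\eta).$$
The test (5) measures the right side modulo $T(\hat{\mathbf x})$. That right side does not shrink as $R$ grows.

**Remark 3** (Several weights per link). Split the coordinates into blocks and use independent initial weights for each block. The reset of $\mathbf w$ permits this without extra communication. The proofs of Lemmas 1 and 2 are unchanged, and Lemma 3 applies to each block. Theorem 1 therefore holds with $d$ replaced by the largest block size. For connected $\mathcal G(0)$, the least sufficient number of blocks is exactly $\lceil d/\kappa\rceil$.

**Remark 4** (Cost). Under its step-size condition, [1, Theorem 1] bounds the optimization error by $C\theta^k$ with $\theta<1$. The constant $C$ is linear in the norms of finitely many early iterates, so $C=O(R)$. For quadratics, Lemma 1 then shows that leakage $\delta$ costs $O(\log(1/\delta))$ extra iterations and no loss of accuracy.

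## IV. Privacy Analysis of Several Iterations

Every minor of $DF_K$ is a polynomial in $\eta$ whose coefficients are rational in the parameters. Hence, if $F_K$ has full rank at $\eta=0$, it has full rank for all but finitely many $\eta$. The exceptional values depend on the graphs and the $H_i$.

Both positive results below are proved at $\eta=0$. An iteration $k\ge1$ of the limit system then reads
$$\sigma\mapsto\sigma+\sum_{i\to l}a_{li}V_{li}(\sigma),\qquad V_{li}=(e_l-e_i)\otimes g_i,\qquad g_i=(y_i,\ w_i,\ z_i+H_iy_i/w_i).\tag{6}$$
If $i$ sends a fraction $\tau\neq1$ and receives nothing, $g_i$ is multiplied by $1-\tau$.

### A. Time-Varying Directed Graphs

**Assumption 2.** The union of any $B$ consecutive graphs is strongly connected.

**Theorem 2.** Let $m\ge3$ and let Assumption 2 hold.

(a) Suppose that $d<m$, or that $d=m$ and $\mathcal G(0)$ is connected. Then the algorithm is $K$-private with $K=1+B(d+1)(m-1)$, for all but finitely many $\eta$.

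(b) If $d>m$, the algorithm is $K$-exposed for $f_i(x)=\frac12\|x\|^2$ and every $K$.

*Proof.* (a) We work over $\mathbb C$. Let $\mathcal S^\circ\subset\mathcal S$ be the set where all $w_i\neq0$. Let $\mathcal R_k$ be the Zariski closure of the values $\sigma(k)$ of limit trajectories that stay in $\mathcal S^\circ$.

Each $\mathcal R_k$ is irreducible. Taking $A(k)=I$ shows that $\mathcal R_k\subseteq\mathcal R_{k+1}$ and that $\mathcal R_1$ contains all $(\mathbf y,\mathbf 1,0)$. So $\mathcal R_1$ has codimension at most $(d+1)(m-1)$. We will show that
$$\mathcal R_k=\mathcal R_{k+B},\ k\ge1\quad\Longrightarrow\quad\mathcal R_k=\mathcal S.\tag{7}$$
The dimension then grows in every $B$ iterations until $\mathcal R_K=\mathcal S$. Thus $F_K$ has full rank, and Lemma 1 gives the claim. The use of Lie brackets below follows nonlinear accessibility theory [16].

Let $\mathcal R=\mathcal R_k=\mathcal R_{k+B}$. For every link $i\to l$ of the strongly connected union graph, the map $\sigma\mapsto\sigma+\tau V_{li}(\sigma)$ sends $\mathcal R\cap\mathcal S^\circ$ into $\mathcal R$. Write $\mathcal R(\mathbf y,\mathbf w)=\{\mathbf z:(\mathbf y,\mathbf w,\mathbf z)\in\mathcal R\}$.

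*Step 1: Transport of fibers.* Put $E_{li}=(e_l-e_i)e_i^T$ and $A=I+\tau E_{li}$ with $\tau\ne1$. The map above is undone by the one with parameter $-\tau/(1-\tau)$. Hence, if $\mathbf w$ and $A\mathbf w$ have no zero entry,
$$\mathcal R(A\mathbf y,A\mathbf w)\ \text{ is a translate of }\ A\,\mathcal R(\mathbf y,\mathbf w).\tag{8}$$

For each link, these matrices form a connected algebraic subgroup of the connected group $\Gamma=\{A\in GL_m:\mathbf 1^TA=\mathbf 1^T\}$. Connected algebraic subgroups generate a closed subgroup, which equals a finite product of them [17, Proposition 2.2]. For distinct $i,l,q$ we have $[E_{ql},E_{li}]=E_{qi}-E_{li}$. By strong connectivity, the generated Lie algebra contains every $E_{qi}$, so the generated group is $\Gamma$.

Composing (8) has two consequences.

- For each fixed $A\in\Gamma$, (8) holds for all $\mathbf y$ and all $\mathbf w$ outside finitely many hyperplanes.
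- At $\mathbf w=\mathbf 1$, (8) holds for all $\mathbf y$ and a Zariski dense set of $A\in\Gamma$. To see this, take generic parameters in the finite product.

The group $\Gamma$ is transitive on $\{\mathbf 1^T\mathbf w=m\}$. So the vectors $A\mathbf 1$ from the second consequence form a dense subset $\Omega$ of this hyperplane, and $\mathcal R$ has points above every $\mathbf w\in\Omega$.

*Step 2: A direction that moves only $\mathbf z$.* The fields $V_{li}$ of the union graph preserve the ideal of $\mathcal R$ on $\mathcal S^\circ$, and so do their brackets. Since $m\ge3$, this graph has a path $i\to l\to q$ of distinct agents. Put
$$n=\big(0,\ 0,\ (w_i/w_l)H_l(x_i-x_l)\big).$$
The derivative of $g_l$ with respect to $(y_l,w_l,z_l)$ sends $g_i$ to $g_i+n$ and fixes $n$. Along $V_{ql}$, the derivative of $g_i$ is $0$ and the derivative of $n$ is $n$. It follows that
$$W:=[V_{li},V_{ql}]=(e_q-e_l)\otimes(g_i+n),\qquad[V_{ql},W]=(e_q-e_l)\otimes(g_i+3n).$$
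Therefore $(e_q-e_l)\otimes n$ preserves the ideal. Its flow translates $\mathbf z$ and fixes $(\mathbf y,\mathbf w)$. With $H=H_l$, every fiber in $\mathcal S^\circ$ is thus invariant under adding multiples of $(e_q-e_l)\otimes H(x_i-x_l)$.

*Step 3: Relabeling.* Permutation matrices lie in $\Gamma$. By (8), the same invariance holds for
$$(e_c-e_b)\otimes H(x_a-x_b),\qquad a,b,c\text{ distinct},\tag{9}$$
whenever $\mathbf w$ avoids finitely many hyperplanes. By Step 1, this condition defines a nonempty open subset of the irreducible variety $\mathcal R$. The invariance therefore extends to all of $\mathcal R\cap\mathcal S^\circ$.

Using both orders of $b$ and $c$, we see that the directions (9) span all zero-sum matrices with rows in $HD$, where $D=\operatorname{span}\{x_a-x_b:a,b\in\mathcal V\}$.

*Step 4: The slice $\mathbf w=\mathbf 1$.* We show that $\mathcal S_1\subseteq\mathcal R$. If $d<m$, then $D=\mathbb C^d$ for generic $\mathbf y$. The fiber $\mathcal R(\mathbf y,\mathbf 1)$ contains $0$, so it is the whole space by Step 3.

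Let $d=m$. Map $(\mathbf x(0),A(0),t)$ to $\sigma(1)$ translated by the combination of the directions (9) with coefficients $t$. This map takes values in $\mathcal R\cap\mathcal S_1$. Consider its derivative at $A(0)=I$ and $t=0$, with $x_1,\dots,x_m$ a basis. Its image contains all $\mathbf y$-directions, the directions (9), and the $\mathbf z$-direction $(e_b-e_a)\otimes H_ax_a$ for each link $a\to b$ of $\mathcal G(0)$.

Here $D=\ker\varphi$, where $\varphi$ is the linear functional equal to $1$ on every $x_a$. Since $\mathcal G(0)$ is connected, the derivative is surjective provided that $\varphi(H^{-1}H_ax_a)\ne0$ for all $a$. Each of these is a nonzero rational function of $\mathbf x(0)$, as is seen by taking $x_a$ to be an eigenvector of $H^{-1}H_a$. A generic $\mathbf x(0)$ therefore works, and again $\mathcal S_1\subseteq\mathcal R$.

By (8), all fibers above $\Omega$ are now full. Hence $\mathcal R=\mathcal S$, which proves (7).

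(b) For $\Delta=0$, all rows of $\mathbf y(K)$ and $\mathbf z(K)$ lie in the span of $x_1(0),\dots,x_m(0)$. Thus $y_1(K),\dots,y_m(K),z_1(K)$ are linearly dependent. Since $m+1\le d$, this defines a null set, and Lemma 2 applies. ∎

### B. The Number of Secret Iterations

**Theorem 3.** The following statements hold.

(a) Suppose that all $\mathcal G(k)$, $k\ge1$, contain a fixed strongly connected graph $\mathcal G$ on $\mathcal V$. Suppose also that $\mathcal G$ has a directed cycle of length at least $2d+1$, or that $\mathcal G$ is bidirectional and $m\ge3d+1$. Then the algorithm is $(4d+3)$-private for all but finitely many $\eta$.

(b) For any graph sequence with $\sum_{k<K}|\mathcal E(k)|<d(m-1)$, the algorithm is $K$-exposed for all quadratic objectives.

*Proof.* (a) In an acyclic subgraph of $\mathcal G$, call an agent *rich* if it has at least $d$ ancestors other than itself. Call a link rich if its sender is rich.

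*Step 1: Two acyclic subgraphs whose rich links together connect $\mathcal V$.* Suppose that $1\to\dots\to c\to1$ is a cycle with $c\ge2d+1$. Attach the other agents by a forest directed away from the cycle. Delete $c\to1$ to obtain the first subgraph, and delete $c-d\to c-d+1$ to obtain the second. Each forest link and each link of the path $1\to\dots\to c$ is rich in one of them.

In the bidirectional case, take a spanning tree and a vertex whose removal leaves components of size at most $m/2$. These components can be split into two groups of at least $d$ agents each. Indeed, take one component of size at least $d$ if there is one, and otherwise add components until the total first reaches $d$. Direct one group toward the vertex and the other away from it. Exchanging the groups gives the second subgraph.

*Step 2: One phase.* Run (6) on an acyclic subgraph for $2d+1$ iterations. The state changes by $\sum_{i\to l}(e_l-e_i)\otimes J_{li}$, where $J_{li}=\sum_k a_{li}(k)g_i(k)$. We claim that the square Jacobian of the flows $J_{li}$ on rich links, with respect to the weights on rich links, is generically invertible when the phase starts at $(\mathbf y,\mathbf 1,0)$.

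Group the links by sender, in topological order. The Jacobian is block triangular, so it suffices to treat each rich sender $v$ separately. Set the outgoing weights of $v$ to zero. Its block is then invertible if the $2d+1$ successive values of $g_v$ are linearly independent.

Choose a tree directed toward $v$ that contains exactly $d$ of its ancestors. Choose the $d+1$ initial points on this tree affinely independent. Repeat the following $d$ times, with all unspecified weights zero.

1. Select a leaf and its path to $v$. Let $p$ be the last agent before $v$.
2. In one iteration, $p$ sends with weight $1/2$ to $v$.
3. In the next iteration, every link of the path has weight $1$. Then discard the leaf.

Discarded leaves never send again. To keep their $w$ nonzero, replace their last weight by $1-\epsilon$. Linear independence at $\epsilon=0$ persists for small $\epsilon$, so we compute at $\epsilon=0$.

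Label the initial points $x_0,\dots,x_d$, where $x_0$ belongs to $v$ and $x_j$ reaches $v$ in repetition $j$. Before that repetition, $v$ holds $(y,w)=(x_0+\dots+x_{j-1},\,j)$. During it, the state of $v$ moves by $t\,g_p$ for $t=0,\frac12,1$, where $g_p$ is taken at the start of the repetition. For some vectors $b_0,b_1$,
$$g_v(t)=b_0+t\,b_1+\frac{1}{j+t}\Big(0,\ 0,\ H_v\sum_{i<j}(x_i-x_j)\Big).$$
The functions $1$, $t$ and $1/(j+t)$ are linearly independent on these three points. So the last vector lies in the span of the values of $g_v$.

For $j=1,\dots,d$, these vectors span all $(0,0,z)$. The first two components of the values of $g_v$ include $(x_0+\dots+x_j,\,j+1)$ for $j=0,\dots,d$, which span $\mathbb R^{d+1}$. The $2d+1$ values therefore span $\mathbb R^{2d+1}$, and the claim follows.

Descendants of rich agents are rich, so the weights on rich links do not affect the other flows. Generically, varying these weights thus produces the fixed subspace
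$$M=\sum_{\text{rich }i\to l}(e_l-e_i)\otimes\mathbb R^{2d+1}.$$

*Step 3: Two phases.* Take $A(0)=I$ and run one phase on each subgraph of Step 1, for a total of $4d+3$ iterations. Both determinants of Step 2 are nonzero rational functions of the parameters. For the second one, this is seen by setting the weights of the first phase to zero. So both are nonzero at points with arbitrarily small weights and bounded $\mathbf x(0)$.

Let $M_1,M_2$ be the two subspaces from Step 2. At such points, the image of $DF_{4d+3}$ contains $M_2$, a subspace close to $M_1$, and a subspace close to the $\mathbf y$-directions. By Step 1, $M_1+M_2$ contains all zero-sum directions. Together with the $\mathbf y$-directions, these span the tangent space of $\mathcal S$. Spanning is stable under small perturbations, so $F_{4d+3}$ has full rank. Lemma 1 applies.

(b) For $\Delta=0$, the pair $(\mathbf y(K),\mathbf z(K))$ is a smooth function of $md+\sum_{k<K}|\mathcal E(k)|$ parameters. Its target has the larger dimension $md+d(m-1)$. The image is therefore null, and Lemma 2 applies. ∎

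**Remark 5.** On a fixed graph, (b) forces $K\ge d(m-1)/|\mathcal E|$. For quadratic objectives on a directed ring with $m\ge2d+1$ and a generic step-size, the least number of secret iterations thus lies between $d$ and $4d+3$. Neither bound depends on $m$ or on the target accuracy.

## V. Conclusions

We have determined when the encryption of the algorithm in [1] can be switched off. One secret iteration suffices exactly when $\kappa\ge d$. On strongly connected graph sequences, finitely many suffice exactly when $d\le m$. On the sparse graphs covered by Theorem 3, the required number is $\Theta(d)$.

The analysis assumes exact arithmetic and ideal encryption, and the constants in Lemma 1 are not explicit. The necessity statements in Theorems 1 and 2 are worst-case over the objectives. We do not claim that the number of iterations in Theorem 2(a) is optimal. Finding that number for each graph sequence remains open.

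## Appendix

### A. Proof of Lemma 1

We use integration by parts with a cutoff on the Jacobian, a standard device for total variation bounds (see [14]).

Let $u$ collect $\mathbf x(0)/R$ and the weights. It is uniform on a fixed box $Q$, on which all $w_i(k)$ are positive. Put $F=F_K$ and
$$F^R(u)=\big(\mathbf y(K)/R,\ \mathbf w(K),\ \mathbf z(K)/R\big).$$
It suffices to show that, for each $\Delta$, the law of $F^R(u)$ tends to that of $F(u)$ in total variation.

The rescaled recursion has gradient maps $\nabla f_i(R\,\cdot)/R$ and initial offset $\Delta/R$. In the limit system, $\mathbf x(0)\mapsto\mathbf x(k)$ is linear. Its determinant is rational in the weights and nonzero when all weight matrices equal $I$. So, on an open set $O\subset Q$ of full measure, all $x_i(k)$ with $k<K$ lie in the sets of Assumption 1. By the chain rule, $G:=F^R-F\to0$ locally in $C^2$ on $O$.

Use affine coordinates on the target. By the rank hypothesis, $J=\det(DF\,DF^T)$ is positive almost everywhere. Let $\chi$ be smooth, with values in $[0,1]$ and compact support in $O\cap\{J>0\}$. For $t\in[0,1]$ and large $R$, define on this support
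$$\Phi_t=F+tG,\qquad v_t=D\Phi_t^T(D\Phi_tD\Phi_t^T)^{-1}G.$$
Then $D\Phi_t\,v_t=G$. For smooth $\phi$ with $|\phi|\le1$,
$$\frac{d}{dt}\mathbb E[\chi\,\phi(\Phi_t)]=\mathbb E[\chi\,v_t\cdot\nabla(\phi\circ\Phi_t)]=-\mathbb E[\phi(\Phi_t)\operatorname{div}(\chi v_t)].$$
Hence
$$|\mathbb E\phi(F^R)-\mathbb E\phi(F)|\le2\,\mathbb E[1-\chi]+\sup_t\mathbb E|\operatorname{div}(\chi v_t)|.\tag{10}$$
For fixed $\chi$, the last term tends to zero. The first term can be made arbitrarily small. This proves $K$-privacy.

For quadratics, $\|G\|_{C^2(Q)}=O(1/R)$, uniformly over bounded $\Delta$, and $O$ can be the interior of $Q$. Let $J_0$ be $J$ times the product of the distances to the faces of $Q$. Take $\chi=\psi(J_0/\tau)$ with $\tau=R^{-1/3}$, where $\psi$ is a smooth step from $0$ on $(-\infty,1]$ to $1$ on $[2,\infty)$.

On the support of $\chi$, we have $\det(D\Phi_tD\Phi_t^T)\ge c\tau$ for some $c>0$ and all large $R$. So the last term of (10) is $O(R^{-1}\tau^{-2})=O(R^{-1/3})$.

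A nonzero polynomial $P$ of degree at most $n$ satisfies $\Pr(|P(u)|\le\tau)=O(\tau^{1/n})$ [15]. Applying this to the numerator of $J_0$ gives $\mathbb E[1-\chi]=O(R^{-1/(3n)})$. ∎

### B. Proof of Lemma 2

For fixed weights, $(\mathbf x(0),\Delta)\mapsto(\mathbf y(K),\mathbf z(K))$ is an affine map of $\mathbb R^{m\times d}\times\mathcal D$ into itself. Its determinant is rational in the weights. It equals $\prod_i\det(I-\eta H_i)^K\ne0$ when all weight matrices equal $I$. So the preimage of the given null set $\mathcal N$ is null for almost all weights.

By Fubini's theorem, for almost every $\Delta$, the initial points and weights that lead into $\mathcal N$ form a null set. Under any joint density, $\mathcal N$ therefore has probability $0$ under $\Delta$ and probability $1$ under $0$. ∎

### C. Proof of Lemma 3

For a partition $\mathcal P$, let $U_i^{\mathcal P}$ be the space of zero-sum vectors in $\mathbb R^{\mathcal P}$ supported on $N_i^{\mathcal P}$. Let $\mathcal D^{\mathcal P}$ be the space of $|\mathcal P|\times d$ matrices whose rows sum to zero. Define
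$$L_{\mathbf s}^{\mathcal P}:\bigoplus_iU_i^{\mathcal P}\to\mathcal D^{\mathcal P},\qquad L_{\mathbf s}^{\mathcal P}\omega=\sum_i\omega_i\otimes s_i.$$
The dimension of the domain is the left side of (4). Summing rows within parts maps $T(\mathbf s)$ onto the image of $L_{\mathbf s}^{\mathcal P}$, and maps $\mathcal D$ onto $\mathcal D^{\mathcal P}$. So $T(\mathbf s)=\mathcal D$ implies $\kappa\ge d$.

Conversely, let $\kappa\ge d$, and choose $\mathbf s$ at which every $L_{\mathbf s}^{\mathcal P}$ has its maximal rank. Suppose that some nonzero $\mathbf p\in\mathcal D$ is orthogonal to $T(\mathbf s)$. Partition $\mathcal V$ by equality of the rows of $\mathbf p$. This partition $\mathcal P$ has at least two parts, with distinct values $p_C$. The matrix $(p_C)_{C\in\mathcal P}$ is orthogonal to the image of $L_{\mathbf s}:=L_{\mathbf s}^{\mathcal P}$.

Let $\omega\in\ker L_{\mathbf s}$. For every $\mathbf s'$, the matrix $L_{\mathbf s'}\omega$ lies in the image of $L_{\mathbf s}$. Otherwise $L_{\mathbf s+t\mathbf s'}$ would have larger rank for small $t\ne0$. Orthogonality then gives
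$$\sum_C\omega_{iC}\,p_C=0\quad\text{for every }i.\tag{11}$$

Choose a linear functional that takes distinct values $\lambda_C$ on the $p_C$. By (11), the array $(\lambda_C\omega_{iC})$ belongs to the domain of $L_{\mathbf s}$. It also lies in the kernel, since each row of $L_{\mathbf s}\omega=0$ is only rescaled. Iterating gives $\sum_C\lambda_C^n\omega_{iC}=0$ for all $n\ge0$. Hence $\omega=0$ by the Vandermonde determinant.

Thus $L_{\mathbf s}$ is injective, and (4) makes it surjective. Then $(p_C)$ is orthogonal to $\mathcal D^{\mathcal P}$, so all $p_C$ are equal. This is a contradiction. ∎
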